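# The Cost of Freezing Order Quantities: Progressive Interval Heuristics for Lot Sizing under Heavy Tails and Heavy Traffic

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper separates two heuristics for the multi-item capacitated lot sizing problem with joint setup costs. *Strict Partitioning* (SP) freezes all past decisions, and *Expanding Horizon* (EH) freezes only past setups. We assume that all cost parameters are bounded, and that capacities and variable cost rates are bounded away from zero.

On feasible instances, (EH) is almost surely asymptotically optimal for every stationary ergodic sequence of aggregate demands $D_t$ and capacities $C_t$ with $0<E(D)<E(C)<\infty$. The interval length $\tau$ may tend to infinity arbitrarily slowly. For i.i.d. data with bounded capacities, the long-run excess cost per period is $O(\min\{\mu,1/\tau\}/(\mu+v))$, where $\mu=E(C-D)$ and $v$ is a truncated second moment of $C-D$. The constant depends neither on the demand distribution nor on the number of items.

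In the same i.i.d. setting, suppose demand can exceed capacity, and take the worst case over cost sequences and item mixes. The long-run optimality gap of (SP) then vanishes as $\tau\to\infty$ if and only if demand has finite variance. It is $O(1/\tau)$ if and only if the third moment is finite. Under infinite variance, revising order quantities within a window of any fixed length leaves a constant worst-case gap, whereas (EH) is asymptotically optimal even with $\tau=1$.

## 1 Introduction

This paper asks what a lot sizing heuristic loses by committing to its past order quantities. We consider the following problem (P). Known demands for $N$ items must be met over $T$ periods, without backlogging. In each period the items share one capacity limit and one setup cost. Variable order and holding costs are linear, at rates which depend on the item and the period. The problem is NP-hard even for one item (FLORIAN ET AL. 1980).

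The *progressive interval* heuristics of FEDERGRUEN, MEISSNER and TZUR (2007) solve (P) over a growing horizon. In the versions studied here, each iteration appends $\tau$ periods and fixes the earlier setups. The (SP)-heuristic also fixes the earlier order quantities, while the (EH)-heuristic reoptimizes all of them. Those authors prove both to be asymptotically optimal when demands and capacities are uniformly bounded and every long enough interval has a minimum amount of slack capacity.

FEDERGRUEN and MEISSNER (2005), the closest work to ours, replace these conditions by a probability model. Their analysis assumes i.i.d. demand and capacity pairs, an exponential moment for demand, and $\tau/\log T\to\infty$. It admits dependent data only when the shelf life is bounded. In both papers the two heuristics receive the same asymptotic guarantee, although (EH) performs better in computations.

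We show that the two heuristics differ sharply. The difference arises when a large *reserve stock* must be built ahead of demand, as happens under heavy tails or high utilization. Our upper bounds come from an inequality which holds for every feasible instance with bounded cost parameters, and with capacities and variable cost rates bounded away from zero (Theorem 1). It charges (EH) only for certain periods in which the reserve is *small*. It charges (SP), in addition, for the reserve itself. The main conclusions are as follows.

1. For stationary ergodic data with $0<E(D)<E(C)<\infty$, (EH) is almost surely asymptotically optimal whenever $\tau\to\infty$. So is (SP), if the mean reserve is finite (Theorem 2). Independence, exponential moments and the growth condition on $\tau$ can all be dropped. The last point matters because an interval has $2^\tau$ setup patterns.

2. For i.i.d. data with bounded capacities, the long-run excess cost of (EH) per period is $O(\min\{\mu,1/\tau\}/(\mu+v))$ (Theorem 3). If $v$ stays bounded away from zero, this bound tends to *zero* as utilization tends to one.

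3. With bounded capacities, a heuristic which revises quantities only over its last $w$ periods has a constant worst-case gap once the average reserve exceeds a constant multiple of $w$ (Theorem 4). For (SP) we find the exact order of the worst-case gap, for every i.i.d. model with bounded capacities in which demand can exceed capacity (Theorem 5 and Corollary 1).

The lower bounds in item 3 use seasonal holding costs chosen as a function of $w$ or $\tau$. We do not claim them for time-invariant costs. We also show that (SP) can be repaired: moving each cut forward to the next period with zero reserve gives it the guarantees of (EH).

Two ideas in our proofs come from the papers above. One is to adjust first the level and then the composition of the inventory at an interval's end. The other is to postpone the ordering of old stock. Among other related work, FEDERGRUEN and TZUR (1999) analyze time partitioning for distribution systems. ABSI and VAN DEN HEUVEL (2019) show that relax-and-fix heuristics can have unbounded worst-case ratios, and GLOMB ET AL. (2022) give conditions guaranteeing the quality of a general rolling horizon method. LEVI ET AL. (2008) and LI (2017) obtain constant-factor approximations for the multi-item model with setup and holding costs. These results do not relate the gap to the demand distribution.

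§2 defines the model and the heuristics. §3 proves the instance-wise bounds and almost sure asymptotic optimality. §4 derives the rate for (EH), and §5 treats heuristics which freeze order quantities.

## 2 The model and the heuristics

Let $d_{it}\ge0$, $c_{it}$ and $h_{it}$ be the demand, unit order cost and unit holding cost of item $i$ in period $t$. Let $K_t$ be the setup cost, $C_t$ the capacity, and $D_t=\sum_i d_{it}$. The problem is

$$z^*=\min\sum_{t=1}^T\Big[K_tY_t+\sum_i(c_{it}x_{it}+h_{it}I_{it})\Big]$$

subject to

$$I_{it}=I_{i,t-1}+x_{it}-d_{it},\qquad \sum_i x_{it}\le C_tY_t,\qquad I_{i0}=0,\quad x_{it},I_{it}\ge0,\quad Y_t\in\{0,1\}.$$

A *plan on* $[1,n]$ satisfies these constraints for $t\le n$. We write $I_t=\sum_iI_{it}$. Throughout we assume

$$0\le K_t\le K^*,\qquad 0<c_*\le c_{it}\le c^*,\qquad 0<h_*\le h_{it}\le h^*,\qquad C_t\ge C_*>0. \tag{1}$$

The letter $A$ denotes constants which depend only on the bounds in (1) and, in §§4–5, on an upper bound $C^*$ for the capacities. Its value may change from line to line.

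**The reserve stock.** Put

$$\xi_t=C_t-D_t,\qquad M_t=\sum_{r=1}^t\xi_r,\qquad m_t=\min_{t\le u\le T}M_u,\qquad R_t=M_t-m_t.$$

The reserve $R_t$ is the least aggregate stock at the end of period $t$ with which all later demands can be met. It satisfies $R_T=0$ and Lindley's recursion $R_{t-1}=(R_t-\xi_t)^+$. The instance is feasible if and only if $R_0=0$, which we assume. The sequence $m_t$ is nondecreasing, and $m_{t+1}=m_t$ whenever $R_t>0$. Let $a(n)$ be the last zero of $R$ at or before $n$, and $b(n)$ the first zero at or after $n$.

The cumulative unused capacity of a plan is $U_t=M_t-I_t$. It is nondecreasing, and $I_t\ge R_t$ is equivalent to $U_t\le m_t$. A period is *full* if its aggregate order equals its capacity. Every plan considered below has $I_t\ge R_t$ throughout, and therefore

$$I_t=R_t\ \text{ and }\ m_t=m_u\ (t\le u)\quad\Longrightarrow\quad (t,u]\text{ is full and } I=R\text{ on }[t,u]. \tag{2}$$

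**The heuristics.** Let $J=\lceil T/\tau\rceil$ and $T_\ell=\min\{\ell\tau,T\}$. We call $T_1,\dots,T_{J-1}$ the *boundaries*. Iteration $\ell$ finds a cheapest plan on $[1,T_\ell]$, subject to a condition which ensures that the heuristic can continue. It keeps the previous iteration's setups in $[1,T_{\ell-1}]$ and its quantities in $[1,t_\ell]$, where $t_\ell\le T_{\ell-1}$ is nondecreasing. Ties are broken arbitrarily. The heuristic has *memory* $w$ if $T_\ell-t_\ell\le w$ for all $\ell$.

- **(EH)** has $t_\ell=0$. Its condition at $n=T_\ell$ is $I_n\ge R_n$.
- **(SP)** has $t_\ell=T_{\ell-1}$, and hence memory $\tau$.

When quantities are frozen, the condition $I_n\ge R_n$ is insufficient, since the reserve could consist of an item for which there is no demand. For (SP), and for every other heuristic which freezes quantities, we therefore impose the exact condition for the plan to extend to $[1,T]$:

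$$\sum_i\Big(\sum_{r=n+1}^u d_{ir}-I_{in}\Big)^+\le\sum_{r=n+1}^uC_r\qquad(n<u\le T). \tag{3}$$

We also define an *Aligned Partitioning* heuristic, **(AP)**. For each boundary $n$, it prescribes zero stock at $b(n)$ and a setup in every period of $(n,b(n)]$. The problem then splits into independent pieces, each with at most $\tau$ free setups, and these are solved to optimality.

The *optimality gap* of a heuristic $H$ with cost $z^H$ is $(z^H-z^*)/z^*$.

**The probability model.** We use two conditions, the second being a special case of the first.

**(E)** The sequence $\{(D_t,C_t)\}$ is stationary and ergodic, with $0<E(D)<E(C)<\infty$.

**(I)** In addition, the pairs $(D_t,C_t)$ are independent and $C_t\le C^*$.

We write $\mu=E(C-D)$. The costs and the division of $D_t$ among the items are arbitrary subject to (1), and may depend on the whole sample path.

Let $R=\sup_{u\ge0}(-M_u)$ be the stationary reserve. The instance is feasible for all $T$ on the event $\Omega_0=\{R=0\}$, and is otherwise infeasible for all large $T$. Since $M_t\to\infty$, the infinite-horizon reserve vanishes in some period, so stationarity gives $\Pr(\Omega_0)>0$. In statements about costs, "a.s." means almost surely on $\Omega_0$.

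## 3 Almost sure asymptotic optimality

Units are divisible, and in any plan we fix an assignment of ordered units to demands. A unit ordered in period $r$ and on hand at the end of period $t$ has *age* $t-r+1$. Let

$$\Lambda=\Big\lceil\frac{2c^*+K^*/C_*}{h_*}\Big\rceil,\qquad V_t=C_*+\sum_{r=\max\{1,t-\Lambda\}}^tC_r.$$

A unit is *young* if its age is at most $\Lambda$, and *old* otherwise. Postponing a unit of age $\alpha$ to period $t+1$ changes the variable cost by at most $c^*-h_*\alpha$. For an old unit,

$$c^*-h_*\alpha<-K^*/C_*\qquad\text{and}\qquad c^*-h_*\alpha\le-h_*\alpha/2. \tag{4}$$

Period $t$ is *low* if $R_t<V_t$. Let $f(n)$ be the last $u\le T$ with $M_u-m_n<V_u$. It is the last period whose cumulative capacity constraint nearly binds, starting from stock $R_n$ at $n$. Note that $f(n)\ge b(n)$. With unions taken over the boundaries $n$, define

$$\mathcal Z=\bigcup_n[a(n),f(n)],\qquad \mathcal B=\bigcup_n(n,b(n)],\qquad W=\sum_{t\in\mathcal Z,\ t\text{ low}}V_t.$$

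These quantities depend on the costs only through the bounds (1), and on the demands only through $\{D_t\}$.

**Theorem 1** *Every feasible instance satisfying (1) has*

(a) $z^{EH}-z^*\le AW$ *and* $z^{AP}-z^*\le AW$;

(b) $z^{SP}-z^*\le A\big(W+\sum_{t\in\mathcal B}R_t\big)$.

The proof uses three lemmas.

**Lemma 1** *Consider a plan and numbers $L_p\le\dots\le L_{q-1}\le U_q$ with $L_t\le m_t$. For $t=q-1,q-2,\dots,p$, postpone to period $t+1$ the oldest stock on hand at the end of $t$, until $I_t\le M_t-L_t$. Add setups where needed. The result is a plan. If step $t$ moves a young unit, then $t$ is low.*

*Proof.* Step $t$ only lowers inventories at or before $t$, and it raises only the order in period $t+1$. If it moves anything, it ends with $U_t=L_t\le U_{t+1}$, so that order respects its capacity. If it moves a young unit, all the remaining stock is young. Hence $R_t\le M_t-L_t<V_t$. ■

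Part (b) of the next lemma is what allows us to ignore periods with a large reserve.

**Lemma 2** *Let $X$ be optimal for (P) or for an iteration of (EH). Let $s$ be a period which is not full in $X$ and whose setup variable is free.*

(a) *We have $I_{s-1}<V_{s-1}$ and $I_s<V_s$, so both periods are low. The total age of the stock at the end of $s$ is at most $AV_s$.*

(b) *Suppose also that $I_s=R_s$, and let $\rho_t=\min_{t\le u\le s}R_u$. For every $0\le q<s$,*

$$\sum_{q<t\le s}\rho_t\le A\sum_{q<t\le s,\ t\text{ low}}V_t.$$

*Proof.* (a) Consider the old stock at the end of $s-1$. If $s$ has a setup, there is none, by (4). Otherwise its amount is less than $C_*$, since postponing $C_*$ old units would more than pay for a setup. All of it could then be postponed to $s$, so its total age is at most $2K^*/h_*$. The rest of the stock at $s-1$ was ordered in $[s-\Lambda,s-1]$. This gives both inventory bounds. The total age at $s$ is at most $2K^*/h_*+(\Lambda+1)V_s\le AV_s$.

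(b) Fix $0\le y<R_s$. The set $\{t\in(q,s]:\rho_t>y\}$ is an interval $[p,s]$ on which $R>0$. Thus $m_t=m_s=U_s$ on it. Let $k$ be its number of low periods. By (a), $k\ge1$.

Put $\varepsilon=\min\{C_*,U_s-U_{s-1}\}>0$, and apply Lemma 1 with $L_t=U_t+\varepsilon$ for $p\le t<s$. Each step moves at most $\varepsilon$ units. Each inventory in $[p,s)$ falls by at least $\varepsilon$, and by exactly $\varepsilon$ if its own step moves anything. Consequently no aggregate order before period $s$ increases, and the moved units have total age at least $\varepsilon(s-p)$. A new setup can be needed only in period $s$, and in that case $\varepsilon=C_*$.

By (4), Lemma 1 and the optimality of $X$,

$$0\le\varepsilon K^*/C_*-h_*\varepsilon(s-p)/2+c^*\varepsilon k.$$

Hence $s-p+1\le Ak$. Integrating over $y$ gives $\sum\rho_t\le A\sum_{t\text{ low}}\rho_t$, both sums being over $(q,s]$. In a low period, $\rho_t\le R_t<V_t$. ■

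**Lemma 3** *There is a plan $Z$ on $[1,T]$, of cost at most $z^*+AW$, with $I=R$ on $[a(n),b(n)]$ for every boundary $n$.*

*Proof.* Start from an optimal plan. It has $I_T=0$, so $U_T=M_T$.

We first show that $U_t<m_n$ implies $t\le f(n)$. Since $U_T\ge m_n$, there is a first period $s>t$ which is not full. By Lemma 2(a),

$$M_{s-1}-m_n<M_{s-1}-U_t=I_{s-1}<V_{s-1},$$

and so $t\le s-1\le f(n)$.

Now apply Lemma 1 on $[1,T)$ with

$$L_t=\max\{m_{\min\{t,n\}}:\ n\text{ a boundary},\ a(n)\le t\},$$

where an empty maximum is zero. This sequence is nondecreasing and at most $m_t$. It equals $m_t$ on each $[a(n),b(n)]$, so the resulting plan has the required inventories.

Step $t$ moves stock only if, originally, $U_t<m_n$ for a boundary $n$ with $a(n)\le t$. In that case $t\in\mathcal Z$. Moving old units lowers the variable cost. Moving young units adds at most $c^*V_t$, and occurs only if $t$ is low. A new setup in period $t+1$ costs at most $K^*\le AV_t$. By Lemma 2(a), it too is needed only if $t$ is low. ■

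*Proof of Theorem 1.* (a) By (2), the plan $Z$ meets the restrictions of (AP). This proves the second bound.

For (EH), let $X_\ell$ be the plan of iteration $\ell$. It ends with exactly $R_{T_\ell}$ units, since any surplus could be cancelled. Call an iteration $\ell<J$ *marked* if, under $X_\ell$, some period of $(T_{\ell-1},T_\ell]$ is not full or ends with zero stock. Select the last such period in each marked iteration.

Denote the selected periods by $s_1<\dots<s_k$, the corresponding horizons by $n_j$, and the plans by $X^j$. Add $s_0=0$ with the empty plan, and $s_{k+1}=n_{k+1}=T$ with $X^{k+1}=X_J$.

Let $1\le j\le k$. The plan $X^j$ is full on $(s_j,n_j]$, so $m_{s_j}\ge U_{s_j}=m_{n_j}$. Thus $m$ is constant and $I=R$ on $[s_j,n_j]$. The stock is positive on $(s_j,n_j]$, so $a(n_j)\le s_j$. We conclude:

- $X^j$ and $Z$ both hold $R_{s_j}$ units at the end of $s_j$.
- The period $s_j$ is low and belongs to $\mathcal Z$, and the stock of $X^j$ there has total age at most $AV_{s_j}$. This follows from Lemma 2(a), or trivially if the stock is zero.

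The same argument shows that $m$ is constant across each unmarked interval. For $1\le j\le k+1$, let $p_j$ be the last period whose setup is fixed when $X^j$ is computed ($p_j=0$ if there is none). Then $m$ is constant on $[s_{j-1},p_j]$. Every period of $(s_{j-1},p_j]$ has its setup fixed at one, and by (2) it is also full in $Z$.

We now build a competitor to $X^j$. To *relabel* a unit in a plan's ending stock is to order another item in its place. This preserves feasibility and setups, and costs at most $(c^*+h^*)$ times the unit's age.

1. Follow $X^{j-1}$ through $s_{j-1}$, and relabel its ending stock to match that of $Z$.
2. Follow $Z$ on $(s_{j-1},s_j]$, and relabel the ending stock to match that of $X^j$.
3. Follow $X^j$ on $(s_j,n_j]$.

The competitor respects all fixed setups. The first relabeling costs at most $AV_{s_{j-1}}$, and nothing if $j=1$.

The second relabeling is needed only if $R_{s_j}>0$. In that case $j\le k$ and $s_j$ is not full in $X^j$. The total age of the competitor's stock at $s_j$ is the sum, over $t\le s_j$, of the amount of that stock already on hand at $t$. The terms with $t\le s_{j-1}$ add up to at most $AV_{s_{j-1}}$, and to zero if $j=1$. A later term vanishes if $t\le a(n_j)$, and is otherwise at most $\min_{t\le u\le s_j}R_u$.

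Put $q_j=\max\{s_{j-1},a(n_j)\}$. Lemma 2(b), applied to $X^j$, bounds the sum of these later terms by

$$A\sum_{q_j<t\le s_j,\ t\text{ low}}V_t.$$

The intervals $(q_j,s_j]$ are disjoint subsets of $\mathcal Z$. Hence the relabeling costs $\delta_j$ of all the competitors add up to at most $AW$.

Let $\varphi_j$ be the cost of $X^j$ in $[1,s_j]$. The plan $X^j$ is optimal in its iteration and agrees with its competitor after $s_j$. Therefore

$$\varphi_j\le\varphi_{j-1}+\big(\text{cost of }Z\text{ in }(s_{j-1},s_j]\big)+\delta_j.$$

Summing over $j$ and using Lemma 3 gives $z^{EH}=\varphi_{k+1}\le z^*+AW$.

(b) We show by induction that (SP) ends each interval with exactly the reserve. Suppose this holds at $n'=T_{\ell-1}$, and put $n=T_\ell$ and $b=b(n')$. By (2), $I=R$ on $[n',\min\{b,n\}]$. This settles the case $b\ge n$.

If $b<n$, then $I_b=0$. Extend the plan to $[1,T]$, cancel any stock left at $T$, and apply Lemma 1 on $[n,T)$ with $L=m$. The result has $I_n=R_n$. On $[1,n]$ it differs from the original only by reductions of orders in $(b,n]$. Any reduction would lower the cost, so the original already had $I_n=R_n$.

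If $b<n$, the heuristic could follow $Z$ on $(b,n]$, so it pays no more than $Z$ there. In each remaining period, that is, each $t\in\mathcal B$, it pays at most $K^*+c^*C_t+h^*R_t\le A(V_t+R_t)$. For such a period, either $V_t$ is a term of $W$ or $V_t\le R_t$. Lemma 3 completes the proof. ■

**Theorem 2** *Assume (1) and (E).*

(a) *Let $\tau=\tau(T)\to\infty$. For (EH) and (AP), both $(z^H-z^*)/T$ and the optimality gap tend to zero a.s. The same holds for (SP) if $E(R)<\infty$.*

(b) *If $E(R)=\infty$, the optimality gaps of (EH) and (AP) tend to zero a.s. for every choice of $\tau$, including $\tau=1$.*

*Proof.* Extend the data to a two-sided stationary sequence, and define $m,R,V,a,b,f$ for this sequence without truncation at $1$ or $T$. Let $T'$ be the last zero of the stationary reserve at or before $T$. These zeros have positive density, so $T-T'=o(T)$.

Up to $T'$, the finite-horizon reserves equal the stationary ones, and afterwards they are no larger. For $n\le T'$, the interval $[a(n),f(n)]$ is contained in its stationary counterpart. For $n>T'$ it is contained in $[T',T]$. By the ergodic theorem, any integrable stationary sequence has sum $o(T)$ over $[T',T]$. We may thus evaluate the bounds of Theorem 1 with the stationary quantities, here and in §§4–5. We also obtain

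$$\liminf_{T\to\infty}z^*/T\ge c_*E(D)+h_*E(R). \tag{5}$$

Since $W\le\sum_{t=0}^TV_t=O(T)$, part (b) follows.

For (a), fix $t$. We have $a(n)>t$ for all large $n$. Also $\inf_{u\ge t}(M_u-V_u)>-\infty$, because $M_u/u\to\mu$ and $V_u/u\to0$. Since $m_n\to-\infty$ as $n\to-\infty$, we have $f(n)<t$ for all sufficiently negative $n$. Hence

$$B_t=\max\{|n-t|:\ n\in\mathbb Z,\ a(n)\le t\le f(n)\}$$

is finite and stationary. Take $g_t=V_t$, or $g_t=V_t+R_t$ in the case of (SP). For every integer $k$,

$$\sum_{t\in\mathcal Z\cap[0,T]}g_t\le\frac{k(2k+1)T}{\tau}+\sum_{t=0}^Tg_t\,\mathbf 1\{\max(B_t,g_t)>k\}.$$

Divide by $T$, let $T\to\infty$, and then let $k\to\infty$. The right side tends to zero because $g_t$ is integrable. Theorem 1 and (5) give the result. ■

For example, with $\tau=\lceil\log_2\log_2T\rceil$, complete enumeration implements (EH) with $O(T\log T)$ minimum cost flow computations.

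## 4 The rate of convergence of the expanding horizon heuristic

Let $\xi=C-D$ and $v=E\min\{\xi^2,|\xi|\}$.

**Theorem 3** *Assume (1) and (I). For every fixed $\tau\ge1$, and for $H=EH$ or $H=AP$,*

$$\limsup_{T\to\infty}\frac{z^H-z^*}{T}\le A\,\frac{\min\{\mu,1/\tau\}}{\mu+v}\qquad\text{a.s.}$$

*Proof.* Put $\kappa=C_*+(\Lambda+1)C^*$, so that $V_t\le\kappa$ and $\xi\le\kappa$. Let $\nu=E(e^{\xi/\kappa})-1$. Since $e^x-1-x\ge e^{-1}\min\{x^2,|x|\}$, we have $\nu\ge(\mu+v)/A$. By Theorem 1 it suffices to bound $\limsup W/T$ by both $A\mu/\nu$ and $A/(\nu\tau)$.

The identity $m_t-m_{t-1}=(\xi_t-R_t)^+$ and the limit $m_t/t\to\mu$ give $E(\xi_t-R_t)^+=\mu$. Lindley's recursion gives

$$e^{(\xi_t-R_t)/\kappa}-e^{-R_{t-1}/\kappa}=e^{(\xi_t-R_t)^+/\kappa}-1\le2(\xi_t-R_t)^+/\kappa.$$

As $\xi_t$ and $R_t$ are independent, taking expectations yields $\nu E(e^{-R/\kappa})\le2\mu/\kappa$. Hence

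$$\Pr[R<\kappa]\le\frac{2e\mu}{\kappa\nu}. \tag{6}$$

Every low period has $R_t<\kappa$, so (6) proves the first bound.

For the second, we show that $[a(n),f(n)]$ contains at most $A/\nu$ low periods in expectation. The ergodic theorem along the multiples of $\tau$ then finishes the proof.

Let $S_k$ be a random walk with $S_0=0$ and increments distributed as $\xi$. Let $\sigma=\min\{k:S_k\ge2\kappa\}$, so that $S_\sigma\le3\kappa$. Optional stopping at $\min\{\sigma,j\}$, followed by $j\to\infty$, gives

$$E(\sigma)\le3\kappa/\mu,\qquad \nu\,E\sum_{k<\sigma}e^{S_k/\kappa}\le e^3. \tag{7}$$

Suppose $t\in[n,f(n)]$ is low. Then $m_t\le M_{f(n)}<m_n+\kappa$, and so $M_t<m_n+2\kappa$. In particular $M_t-M_u<2\kappa$ for all $u\in[n,t]$. This last event has probability $\Pr[\sigma>t-n]$ and is independent of $R_t$. By (6) and (7), the expected number of such $t$ is at most $E(\sigma)\Pr[R<\kappa]\le A/\nu$.

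For the earlier periods, let $t_0$ be the largest $t\le n$ with $R_t<\kappa$. It is a stopping time when the data are read backwards. For $t_0-k>a(n)$ we therefore have $R_{t_0-k}=R_{t_0}-S_k$, with a fresh copy of the walk. Positivity of these reserves forces $k<\sigma$, and $t_0-k$ can be low only if $S_k>-\kappa$. By (7), the expected number of these low periods is at most $e^4/\nu$. Finally, $a(n)$ itself contributes $1\le e/\nu$. ■

For constant data, the bound in Theorem 3 has order $1/(1+\mu\tau)$. This order is attained, so the dependence on the slack $\mu$ cannot be removed.

**Proposition 1** *Let $C_t=1$ and $D_t=D=1-\mu$, where $0<\mu\le1/2$. There is a two-item instance, with costs independent of $\mu$ and $\tau$, for which*

$$\liminf_{T\to\infty}\frac{z^{EH}-z^*}{T}\ge\frac1{128(4+\mu\tau)}.$$

*Proof.* The two items are demanded in alternate periods. An item costs $3$ in the periods in which it is demanded and $1$ in the others. Let $h_{it}=1$ and $K_t=1/8$. A unit ordered $\alpha$ periods ahead of its demand costs at least $2+|\alpha-1|$, with equality at $\alpha=1$. Building the stock up to $D$ and then always ordering one period ahead shows that $z^*\le(2D+1/8)T+O(1/\mu)$.

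For the final (EH)-plan, put $G=\sum_{t=1}^{T-1}|I_t-D|$. The difference $I_t-D$ is the stock held for periods after $t+1$, minus the amount ordered in $t+1$ for immediate use. The variable cost is therefore at least $2DT+G$. A period $s$ without a setup has $I_{s-1}-I_s=D$, so there are at most $4G+2$ such periods. It follows that

$$z^{EH}-z^*\ge G/2-O(1/\mu).$$

Every boundary $n\ge1/\mu$ has a period without a setup in $(n-1/\mu,n]$. Suppose not, and consider the plan with horizon $n$. It has $I_n=0$ and a positive order in period $n$, so $I_{n-1}<D$. Going backwards, the stock drops by $\mu$ across each full period. Hence the last period $r<n$ which is not full satisfies $r>n-1/\mu$ and has a setup, and $I_t<D$ on $[r,n)$. Each period of $(r,n]$ thus orders part of its own demand. Advancing the same small amount of each of these orders by one period is feasible and cheaper, a contradiction.

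In the final plan, a period $s$ without a setup has $I_{s-1}\ge3D/2$ or $I_s\le D/2$. The stock rises by at most $\mu$ per period. Away from the end of the horizon, it follows that $|I_t-D|\ge1/8$ in at least $1/(8\mu)$ periods within distance $1/\mu$ of $s$. The window $[n-2/\mu,n+1/\mu]$ therefore contributes at least $1/(64\mu)$ to $G$. The windows of every $\lceil4/(\mu\tau)\rceil$-th boundary are disjoint, which gives the bound. ■

## 5 Heuristics which freeze order quantities

Assume $C_*\le C_t\le C^*$, and put $\theta=C_*/(4C^*)$. Our lower bounds take the aggregate data as given and use two items, with

$$d_{1t}=d_{2t}=D_t/2,\qquad K_t=0,\qquad c_{it}=1,\qquad h_{1t}=1.$$

The holding cost $h_{2t}$ is $2$ in *peak* periods and $1-\varepsilon$ in all others, where $0<\varepsilon\le1/2$. Time is divided into cycles of $Q$ periods, according to one of two calendars.

**(C1)** For (SP) with $\tau\ge1/\theta$: $Q=\tau$, and the first $\lfloor\theta\tau\rfloor$ periods of each cycle are peak.

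**(C2)** For a heuristic with memory $w$: $Q=\lceil2w/\theta\rceil$, and periods $w+1,\dots,2w$ of each cycle are peak.

The heuristic fills the reserve with item 2 and freezes this choice before it sees the next peak. To measure the effect, let $y_t=I_{2t}-I_{1t}$ in its final plan, and let

$$k_n=\max\{k\ge0:\ n+k\le T,\ R_{n+k}\ge4C^*k\}.$$

**Lemma 4** *Under either calendar, $|y_t-y_{t-1}|\le C^*$ and*

$$z^H-z^*\ge\frac12\sum_{t\text{ peak}}y_t^+-\frac\varepsilon2\sum_tR_t. \tag{8}$$

*Moreover, for every multiple $n\le T$ of $Q$,*

$$y_n\ge C_*k_n/2-2C^*. \tag{9}$$

*Proof.* We first show by induction that every iteration's plan has $I=R$ throughout. By the induction hypothesis and (2), any extension of that plan to $[1,T]$ has $I=R$ up to $b(t_\ell)$. Cancel its stock at $T$, and apply Lemma 1 on $[b(t_\ell),T)$ with $L=m$. The result has $I=R$ everywhere. It respects the frozen quantities. It also respects the fixed setups, since its aggregate orders in $[1,T_{\ell-1}]$ are those of the preceding iteration. Any change within $[1,T_\ell]$ would strictly lower the cost there, so none occurs. The argument also shows that a plan with $I=R$ which can be extended has an extension with $I=R$.

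The aggregate orders are thus $x_t=R_t-R_{t-1}+D_t$, and $x_t=C_t$ whenever $R_{t-1}>0$. With these orders, a path $y$ on $[0,T]$ describes a plan exactly when $|y_t-y_{t-1}|\le x_t$ and $|y_t|\le R_t$. Its cost is a constant plus $\frac12\sum_t(h_{2t}-1)y_t$. The path $\min\{y_t,0\}$ is also feasible, and this proves (8).

A feasible path up to $t$ can be extended exactly when $|y_t|\le\omega_t$, where

$$\omega_t=\min_{t\le u\le T}\,(R_u+x_{t+1}+\dots+x_u).$$

Note that $0\le\omega_{t-1}\le\omega_t+x_t$. Suppose period $t$ is free for the last time in iteration $\ell$, and $[t,T_\ell]$ contains no peak period. Given $y_{t-1}$, the recursion $y_u=\min\{y_{u-1}+x_u,\omega_u\}$ defines the pointwise largest feasible continuation. It is therefore the unique optimal one, and the final plan has

$$y_t=\min\{y_{t-1}+x_t,\ \omega_t\}. \tag{10}$$

Under either calendar, (10) holds in each cycle outside an initial segment of at most $\theta Q$ periods. Among any $j$ consecutive periods ending at $n$, it thus fails in at most $\theta j$.

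Let $p\le n$ be the last period with $y_p=\omega_p$. Every zero of $R$ has this property, so $p$ exists and $R>0$ on $(p,n]$. In each period of $(p+1,n]$, $y$ rises by at least $C_*$ if (10) holds, and otherwise falls by at most $C^*$. Since $(1-\theta)C_*-\theta C^*\ge C_*/2$,

$$y_n\ge\omega_p+C_*(n-p)/2-2C^*.$$

This proves (9) if $n-p\ge k_n$. Otherwise, since $R$ rises by at most $C^*$ per period, $R_u\ge2C^*k_n>0$ on $[p,n+k_n]$. All periods of $(p,n+k_n]$ are then full. Hence $\omega_p\ge C_*k_n$, and (9) follows again. ■

**Theorem 4** *There is a constant $A_0$, depending only on $C_*$ and $C^*$, with the following property. Take any feasible aggregate data with $C_*\le C_t\le C^*$ and $\frac1T\sum_tR_t\ge A_0w$. Under calendar (C2) with $\varepsilon=\theta^2/24$, every heuristic with memory $w$ has an optimality gap of at least $\theta^2/288$.*

*Proof.* By Lemma 4, $y_t\ge C_*k_n/2-4C^*w$ in the $w$ peak periods following a multiple $n$ of $Q$. If $n>T-2w$, this bound is negative. Summing over all the multiples of $Q$ in $[0,T]$, we therefore have

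$$\sum_{t\text{ peak}}y_t^+\ge w\sum_n(C_*k_n/2-4C^*w).$$

A period $t$ with $R_t\ge8C^*Q$ has at least $R_t/(8C^*Q)$ multiples $n$ with $0<t-n\le R_t/(4C^*)$. These multiples are nonnegative because $R_t\le C^*t$. Each such pair satisfies $1\le t-n\le k_n$. Counting pairs gives

$$\sum_nk_n\ge\sum_t\frac{R_t}{8C^*Q}-T.$$

We have $w/Q\ge\theta/3$. For large $A_0$, the hypothesis and $R_t\le C^*t$ also imply $T\ge Q$. Therefore $\sum_{t\text{ peak}}y_t^+\ge(\theta^2/12)\sum_tR_t-AwT$, with $A$ depending only on $C_*$ and $C^*$. By (8),

$$z^H-z^*\ge(\theta^2/48)\sum_tR_t-AwT.$$

On the other hand, $z^*\le2\sum_tR_t+C^*T$. For large $A_0$, the lower bound is at least $(\theta^2/96)\sum_tR_t$ and the upper bound is at most $3\sum_tR_t$. ■

Heavy tails are not needed for this failure. Under (I), fix $\tau$ and let $\mu\to0$ with $v$ bounded away from zero. Inequality (6) holds for every fixed $\kappa\ge C^*$, so $E(R)\to\infty$. The worst-case gap of (SP) is then eventually at least $\theta^2/288$, while (EH) loses only $O(\mu)$ per period.

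When the mean reserve is finite, the worst-case loss of (SP) has the order of

$$\Psi(\tau)=E\big[R\min\{1,R/\tau\}\big].$$

**Theorem 5** *Assume (I) and $E(R)<\infty$, and fix $\tau$.*

(a) *For all costs satisfying (1) and all item mixes,*

$$\limsup_{T\to\infty}\frac{z^{SP}-z^*}{T}\le\frac A\mu\Big(\frac1\tau+\Psi(\tau)\Big)\qquad\text{a.s.}$$

(b) *Suppose $\Pr[D>C]>0$. There is a constant $\gamma>0$, depending on the distribution but not on $\tau$, with the following property. If $\tau\ge1/\theta$, then under calendar (C1) with $\varepsilon=\varepsilon(\tau)$ sufficiently small,*

$$\liminf_{T\to\infty}\frac{z^{SP}-z^*}{T}\ge\gamma\,\Psi(\tau)\qquad\text{a.s.}$$

*Proof.* (a) The proof of Theorem 3 gives $\limsup W/T\le A/(\mu\tau)$. A period $t$ contributes to $\sum_{t\in\mathcal B}R_t$ only if $R$ is positive on $[n,t]$, where $n$ is the last boundary before $t$. Given $R_t=r>0$, this has probability $\Pr[\sigma_r>t-n]$, where $\sigma_r=\min\{k:S_k\ge r\}$. Wald's identity gives $E(\sigma_r)\le(r+C^*)/\mu$. Averaging over $t-n=1,\dots,\tau$ and applying the ergodic theorem,

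$$\limsup_{T\to\infty}\frac1T\sum_{t\in\mathcal B}R_t\le E\Big[R\min\Big\{1,\frac{R+C^*}{\mu\tau}\Big\}\Big].$$

Since $\mu\le C^*$, the right side is at most $(A/\mu)(1/\tau+\Psi(\tau))$. Now apply Theorem 1(b).

(b) Suppose $k_n\ge2/\theta$. Lemma 4 gives $y_n\ge C_*k_n/4$, and hence $y_{n+j}\ge C_*k_n/8$ for $1\le j\le\theta k_n/2$. The peak following $n$ thus contributes at least $\gamma_1k_n\min\{k_n,\tau\}$ to $\sum_{t\text{ peak}}y_t^+$, where $\gamma_1>0$ depends only on $C_*$ and $C^*$.

If $k_n>0$, the reserve is positive on $[n,n+k_n]$, and the same is true of the stationary quantities. So $k_n$ equals its stationary version for $n\le T'$. That version satisfies $\Pr[k_n\ge k]\ge\Pr[R\ge4C^*k]$. By the ergodic theorem, with $r_0=4C^*\lceil2/\theta\rceil$,

$$\liminf_{T\to\infty}\frac1T\sum_{t\text{ peak}}y_t^+\ge\frac{\gamma_2}\tau E\big[R\min\{R,\tau\};\,R\ge r_0\big],$$

where $\gamma_2>0$ again depends only on $C_*$ and $C^*$.

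As $\Pr[D>C]>0$, the variable $R$ is unbounded. The last expectation is therefore bounded below uniformly in $\tau$. The part omitted from it, on $\{R<r_0\}$, is at most $r_0^2$. The right side is thus at least $\gamma_3\Psi(\tau)$, with $\gamma_3>0$ independent of $\tau$. Choose $\varepsilon$ with $\varepsilon E(R)\le\gamma_3\Psi(\tau)/2$, and apply (8). ■

Let $\Gamma^H(\tau)$ be the smallest constant which a.s. bounds $\limsup_{T\to\infty}(z^H-z^*)/z^*$ for all item mixes and all costs satisfying (1).

**Corollary 1** *Assume (I) and $\Pr[D>C]>0$. Suppose the bounds (1) admit the costs of this section, that is, $c_*\le1\le c^*$, $h_*\le1/2$ and $h^*\ge2$. As $\tau\to\infty$:*

| Demand distribution | $\Gamma^{SP}(\tau)$ | $\Gamma^{EH}(\tau)$ and $\Gamma^{AP}(\tau)$ |
|---|---|---|
| $E(D^3)<\infty$ | $\Theta(1/\tau)$ | $O(1/\tau)$ |
| $E(D^2)<\infty=E(D^3)$ | $\Theta(\Psi(\tau))$, where $\Psi(\tau)\to0$ and $\tau\Psi(\tau)\to\infty$ | $O(1/\tau)$ |
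| $E(D^2)=\infty$ | at least $\theta^2/288$ for every $\tau$ | $0$ for every $\tau$ |

*Proof.* We use the theorem of KIEFER and WOLFOWITZ (1956); see also ASMUSSEN (2003, §X.2). For a random walk with finite negative mean, the maximum has a finite $k$-th moment if and only if the positive part of an increment has a finite $(k+1)$-st moment. Since $C$ is bounded, $E(R^k)<\infty$ if and only if $E(D^{k+1})<\infty$.

If $E(R)=\infty$, the average reserve tends to infinity, and the last row follows from Theorems 2(b) and 4. If $E(R)<\infty$, then $z^*/T$ is asymptotically between $c_*E(D)$ and $K^*+c^*E(D)+h^*E(R)$. Moreover $\Psi(\tau)\to0$, and $\tau\Psi(\tau)$ increases to $E(R^2)>0$. The first two rows now follow from Theorems 3 and 5. ■

## References

ABSI, N., W. VAN DEN HEUVEL. 2019. Worst case analysis of Relax and Fix heuristics for lot-sizing problems. *European Journal of Operational Research* **279** 449–458.

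ASMUSSEN, S. 2003. *Applied Probability and Queues*, 2nd ed. Springer, New York.

FEDERGRUEN, A., J. MEISSNER. 2005. Probabilistic analysis of multi-item capacitated lot sizing problems. Working paper, Columbia University and Lancaster University Management School.

FEDERGRUEN, A., J. MEISSNER, M. TZUR. 2007. Progressive interval heuristics for multi-item capacitated lot-sizing problems. *Operations Research* **55** 490–502.

FEDERGRUEN, A., M. TZUR. 1999. Time-partitioning heuristics: Application to one warehouse, multiitem, multiretailer lot-sizing problems. *Naval Research Logistics* **46** 463–486.

FLORIAN, M., J. LENSTRA, A. RINNOOY KAN. 1980. Deterministic production planning: Algorithms and complexity. *Management Science* **26** 669–679.

GLOMB, L., F. LIERS, F. RÖSEL. 2022. A rolling-horizon approach for multi-period optimization. *European Journal of Operational Research* **300** 189–206.

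KIEFER, J., J. WOLFOWITZ. 1956. On the characteristics of the general queueing process, with applications to random walk. *Annals of Mathematical Statistics* **27** 147–161.

LEVI, R., A. LODI, M. SVIRIDENKO. 2008. Approximation algorithms for the capacitated multi-item lot-sizing problem via flow-cover inequalities. *Mathematics of Operations Research* **33** 461–474.

LI, S. 2017. Constant approximation algorithm for non-uniform capacitated multi-item lot-sizing via strong covering inequalities. *Proceedings of the 28th ACM-SIAM Symposium on Discrete Algorithms*; arXiv:1610.02056.
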